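# The Cost of Functional Pruning for Infinite-Dimensional Classes of Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional pruning makes online likelihood ratio tests fast by keeping only the changepoint locations that are optimal for some parameter value. Existing guarantees cover models of fixed finite dimension, and the non-parametric procedure NP-FOCuS accordingly tests finitely many quantiles separately. We study pruning for infinite-dimensional classes of changes on $n$ i.i.d. observations. For a bounded class of standardised scores whose entropy has order $\delta^{-\alpha}$, $0<\alpha<2$, both uniformly and under the data distribution, the expected number of candidates is $\exp\{\Theta((\log n)^{\alpha/(1+\alpha)})\}$. For changes in the mean of a Gaussian sequence there is a dichotomy: either nothing is ever pruned, or the expected number is at most $\exp\{O((\log n)^{2/3})\}$. The exponent $2/3$ is attained. For continuous data and all changes with a monotone likelihood ratio, the expected number is $\Theta(n/\sqrt{\log n})$. It falls to $\exp\{\Theta(\sqrt{\log n})\}$ when the data are clipped at two fixed interior quantiles. This yields an online algorithm that computes the clipped monotone likelihood ratio statistic exactly, in $n^{o(1)}$ expected amortised time per observation.

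## 1 Introduction

An online changepoint detector must decide after each observation whether the distribution of a stream has changed. When the pre-change and post-change distributions are known, the recursion of Page (1954) gives the likelihood ratio in constant time. When they are unknown, one maximises over them as well as over the location of the change. A direct calculation then examines $n$ locations at time $n$.

Functional pruning (Rigaill, 2015; Maidstone et al., 2017) avoids this by treating the statistic as a function of the unknown parameters and discarding locations that never attain it. The FOCuS algorithm (Romano et al., 2023; Ward et al., 2023) keeps $O(\log n)$ locations on average in one-parameter models. For exponential families of fixed dimension $d$, Pishchagina et al. (2023) obtain the order $(\log n)^d$, using results of Kabluchko et al. (2017).

These bounds say nothing when the dimension is infinite. The NP-FOCuS procedure of Romano, Eckley and Fearnhead (2024) gets around the problem by fixing a grid of quantiles, running a Bernoulli test at each, and monitoring the sum and the maximum of the tests. Current software retains this grid (Romano et al., 2026), while Moen (2025) restricts the changepoint to a grid instead. This leaves open whether pruning works for a likelihood ratio that is itself non-parametric, and which property of a model decides its cost.

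We show that pruning can work in infinite dimensions. For the classes in Theorem 4, the logarithm of the expected number of candidates has the order of the common value in

$$\log N(\delta)=\delta\log n,$$

where $N(\delta)$ is the covering number of the standardised scores. For Gaussian data, finite Gaussian width separates two extreme behaviours, and no class keeps, for example, an expected $\sqrt n$ candidates (Theorem 5).

We then take the convex cone generated by the threshold indicators of NP-FOCuS. It describes all changes with a monotone likelihood ratio. Pruning nearly fails for this class, but it succeeds once the two tails are clipped (Theorem 6). The clipped statistic can be computed exactly in near-linear expected total time (Theorem 7).

One of our tools replaces partial sums by sums over the cycles of a random permutation. In one dimension this goes back to Sparre Andersen (1954) and Spitzer (1956). Bolotin and Zaporozhets (2026a,b) extended it to absorption probabilities and other valuations of convex hulls. Lemma 2 is a two-sided form of their identity, and we do not claim it as new. Our contribution starts by using it to turn pruning into a shattering problem on about $\log n$ independent blocks.

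Section 2 sets up the representation, Section 3 gives the general bounds, and Section 4 treats monotone likelihood ratios. The longer proofs are in the Appendix.

## 2 A Functional Representation for a General Class of Changes

### 2.1 Overview of the Problem

Throughout, $L=\log n$ and $H_n=\sum_{i\le n}1/i$. The constant $C$ may change from line to line.

Suppose that $y_1,\dots,y_\tau$ have law $P_0$ and later observations have law $P_1=e^gP_0$. The log-likelihood depends on $\tau$ only through

$$q^{(n,\tau)}(g)=\sum_{t=\tau+1}^n g(y_t),\qquad 0\le\tau\le n.$$

Let $g$ range over a class $\mathcal G$. As $P_0$ is unknown, we leave the normalising constant free, following Pishchagina et al. (2023). Thus $\mathcal G$ is closed under adding constants. The functional cost is

$$Q_n(g)=\max_\tau q^{(n,\tau)}(g)=\max\{0,\;Q_{n-1}(g)+g(y_n)\}.$$

We call $\tau$ a *candidate* if it is the unique maximiser for some $g\in\mathcal G$, that is, if

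$$\sum_{t=\tau+1}^u g(y_t)>0\quad(\tau<u\le n),\qquad \sum_{t=u+1}^\tau g(y_t)<0\quad(0\le u<\tau).\tag{1}$$

Write $\mathcal I_n=\mathcal I_n(\mathcal G)$ for the set of candidates. Two facts will be used repeatedly.

* **(F1)** For every $g$, the smallest maximiser is a candidate, since it is the unique maximiser for $g+\epsilon$ with $\epsilon>0$ small. Hence $\mathcal I_n$ is the smallest set of locations that represents $Q_n$.
* **(F2)** A candidate $\tau$ is also a candidate for every window $y_{i+1},\dots,y_j$ with $i\le\tau\le j$. Upper bounds for i.i.d. data therefore extend to data with changes, by adding over segments.

### 2.2 Counting Candidates through Cycles

The *cycle sums* of $x\in\mathbb R^m$ under a permutation are the sums $\sum_{t\in\gamma}x_t$ over its cycles $\gamma$. The first lemma is classical.

**Lemma 1.** *The number of orderings of $x_1,\dots,x_m$ with all partial sums positive equals the number of permutations with all cycle sums positive. The same holds with "non-negative" in place of "positive".*

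**Proof.** Perturb $x$ slightly and generically, downwards for the first claim and upwards for the second. It then suffices to prove the first claim when distinct non-empty subsets have distinct means.

Cut an ordering at the vertices of the greatest convex minorant of its partial sums, and read each piece as a cycle. This map is a bijection: each cycle has exactly one rotation that stays above its chord, and the rotated cycles must be arranged by increasing mean. All partial sums are positive exactly when the smallest of these means is positive. □

We also use the Euler characteristic $\chi$. This is a linear functional on the span of the indicators of polytopes. It equals $1$ on every non-empty polytope and $(-1)^d$ on the relative interior of a $d$-dimensional polytope (Klain and Rota, 1997, Chapter 5).

**Lemma 2.** *Let $\mathcal G$ be convex and the data exchangeable. Let $\pi$ be an independent uniform permutation of $\{1,\dots,n\}$. Then $E\#\mathcal I_n$ equals the expected number of strict sign patterns taken by the cycle sums of $(g(y_t))_{t\le n}$ under $\pi$, as $g$ ranges over $\mathcal G$.*

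**Proof.** Fix the data and let $K=\{(g(y_t))_{t\le n}:g\in\mathcal G\}$. Let $A_{\sigma,\tau}$ be the open cone of vectors that satisfy (1) after reordering by $\sigma$. Let $D_{\pi,s}$ be the open cone of vectors whose cycle sums under $\pi$ have signs $s$. Apply Lemma 1 to $x$ on each subset of indices and to $-x$ on its complement. Multiplying and summing over subsets gives

$$\sum_{\sigma,\tau}1_{A_{\sigma,\tau}}=\sum_{\pi,s}1_{D_{\pi,s}}.$$

Choose a polytope $K'\subseteq K$ that meets each of these cones that $K$ meets. Its relative interior meets the same cones. Restrict the identity to that relative interior and apply $\chi$. Every non-empty term contributes $(-1)^{\dim K'}$, so $K$ meets equally many cones of the two kinds. Divide by $n!$ and take expectations. □

The expected number of ordered $k$-tuples of distinct cycles with lengths $\ell_1,\dots,\ell_k$ is $1/(\ell_1\cdots\ell_k)$ whenever $\sum\ell_j\le n$. So, if $\phi\ge0$ depends only on the lengths in a set $J$ of cycles of $\pi$,

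$$E\sum_J\phi(J)=\sum_{k\ge0}\frac1{k!}\sum_{\ell_1+\dots+\ell_k\le n}\frac{\phi(\ell_1,\dots,\ell_k)}{\ell_1\cdots\ell_k}.\tag{2}$$

## 3 Computational Complexity of Functional Pruning

Let the data be i.i.d. with law $P$, and let

$$\mathcal G=\{\beta f+c:\ f\in\mathcal F,\ \beta\ge0,\ c\in\mathbb R\},$$

where the scores are standardised: $Pf=0$ and $Pf^2=1$. No convexity is assumed. We consider two settings.

* **Bounded scores.** Every $f$ satisfies $|f|\le B$. For measurability, every $f$ is a pointwise limit of functions from a fixed countable subclass.
* **Gaussian sequences.** Each $y_t$ is a sequence of independent standard normal variables, $\mathcal F$ is a countable subset of the unit sphere of $\ell^2$, and $f(y)=\sum_jf_jy_j$. This models a change in mean along a direction in $\mathcal F$.

Write $\|\cdot\|$ for the $L^2(P)$ norm. Let $N(\delta,Q)$ be the smallest number of closed $L^2(Q)$ balls of radius $\delta$, centred in $\mathcal F$, that cover $\mathcal F$. Put $N(\delta)=N(\delta,P)$. Define the global and local widths

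$$w^*=\sup_\lambda E\sup_{f\in\mathcal F}\sum_t\lambda_tf(y_t),\qquad w_n(\delta)=\sup_{f_0,\lambda}E\sup_{\|f-f_0\|\le\delta}\sum_t\lambda_t(f-f_0)(y_t).$$

Here $f,f_0\in\mathcal F$, and $\lambda$ is a finite sequence with $\sum\lambda_t^2\le1$. In $w_n$ we also require $|\lambda_t|\le L^{-2}$. Clearly $w_n(\delta)\le w^*$. For Gaussian sequences, $w^*$ is the Gaussian width of $\mathcal F$.

**Theorem 3.** *In either setting there is a constant $C$, depending at most on $B$, such that for $n\ge C$ and $1/L\le\delta\le1$,*

$$\tfrac14\min\{N(\delta),\,L^{-15}e^{\delta L/20}\}\ \le\ E\#\mathcal I_n\ \le\ CL^5N(\delta)\exp\{C\delta L+C(w_n(\delta)L)^{2/3}\}.$$

The proof is in Appendices A.1 and A.2. A similar division into a covering number and a local width appears in the study of universal coding by Mourtada (2023). Under polynomial entropy conditions, the logarithms of our two bounds have the same order.

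**Theorem 4.** *Consider bounded scores, and let $0<\alpha<2$. If $\log N(\delta,Q)\le A\delta^{-\alpha}$ for all $\delta>0$ and all probability measures $Q$, then $\log E\#\mathcal I_n\le CL^{\alpha/(1+\alpha)}$ for $n\ge2$, with $C=C(A,B,\alpha)$. If also $\log N(\delta)\ge\delta^{-\alpha}/A$ for all small $\delta$, then*

$$\log E\#\mathcal I_n\asymp(\log n)^{\alpha/(1+\alpha)}.$$

**Proof.** We use symmetrisation, contraction and Dudley's entropy bound (Ledoux and Talagrand, 1991). Fix $f_0$ and $\lambda$ as in $w_n(\delta)$, and let $b$ range over the differences $f-f_0$ with norm at most $\delta$. With independent random signs $\epsilon_t$, put

$$R=E\sup_b\Big|\sum\epsilon_t\lambda_tb(y_t)\Big|,\qquad \hat\sigma^2=\sup_b\sum\lambda_t^2b(y_t)^2.$$

Dudley's bound, with $Q$ putting mass proportional to $\lambda_t^2$ at $y_t$, gives $R\le CE\hat\sigma^{1-\alpha/2}$. In particular $R\le C$, as $\hat\sigma\le2B$. Symmetrisation and contraction give $E\hat\sigma^2\le\delta^2+CL^{-2}R\le C\delta^2$ for $\delta\ge1/L$. By Jensen's inequality and symmetrisation, $w_n(\delta)\le C\delta^{1-\alpha/2}$.

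Now take $\delta=L^{-1/(1+\alpha)}$ in Theorem 3. Each of $\delta^{-\alpha}$, $\delta L$ and $(\delta^{1-\alpha/2}L)^{2/3}$ equals $L^{\alpha/(1+\alpha)}$. □

The entropy conditions can be checked before standardising. Suppose $\mathcal H$ is uniformly bounded and its variances are bounded away from zero. Discretising the means and standard deviations shows that $\mathcal H$ and its standardised version have the same covering numbers, up to a constant factor in $\delta$ and a factor $C\delta^{-2}$.

For example, let $P$ be uniform on $[0,1]^d$. Let $\mathcal H$ consist of the functions in the unit Hölder ball of order $s>d/2$ whose variance exceeds a small positive constant. Then $\alpha=d/s$, and $\log E\#\mathcal I_n\asymp(\log n)^{d/(d+s)}$.

The next result needs no entropy condition.

**Theorem 5.**

1. *In either setting, if $w^*<\infty$ then $\log E\#\mathcal I_n=O((\log n)^{2/3})$. In each setting some class with $w^*<\infty$ attains this order.*
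2. *For Gaussian sequences, if $w^*=\infty$ then almost surely $\mathcal I_n=\{0,\dots,n\}$ for every $n$.*

**Proof.** (1) By the central limit theorem and uniform integrability, every finite subset of $\mathcal F$ has Gaussian width at most $w^*$. Sudakov's inequality then gives $\log N(\delta)\le C(w^*/\delta)^2$. Take $\delta=L^{-1/3}$ in Theorem 3.

For sharpness, let $e_j(y)$ be independent standard normal variables or independent random signs, and take the scores

$$(1-1/\log j)^{1/2}e_1+(\log j)^{-1/2}e_j,\qquad j\ge3.$$

Each $\sum_t\lambda_te_j(y_t)$ is sub-Gaussian with parameter one, so a union bound gives $w^*<\infty$. The scores with $\log j<1/(2\delta^2)$ are more than $2\delta$ apart. The lower bound of Theorem 3 at $\delta=L^{-1/3}$ gives the claim.

(2) Put $T(f)=(f(y_1),\dots,f(y_n))$. A Gaussian process with infinite expected supremum is almost surely unbounded, so $T$ is too. For a non-empty open subset $U$ of the unit sphere of $\mathbb R^n$, consider the event that some sequence $f_i$ has $|T(f_i)|\to\infty$ and $T(f_i)/|T(f_i)|$ converging to a point of $U$.

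Changing finitely many coordinates of the data changes $T$ by a bounded function. The event is therefore a tail event, with probability zero or one. This probability is unchanged when $U$ is rotated, and finitely many rotations of $U$ cover the sphere. So it equals one. Take $U$ to be the set of directions satisfying (1). □

## 4 Changes with a Monotone Likelihood Ratio

### 4.1 The Statistic

Let the data be real-valued. The Bernoulli test of NP-FOCuS at a threshold $p$ corresponds to log-likelihood ratios $\beta 1\{y>p\}+c$. Non-negative combinations over all thresholds lead to the class $\mathcal G^\uparrow$ of non-decreasing functions. Downward changes are handled by negating the data.

Given fixed $p_-<p_+$, let $\mathcal G^{\rm clip}$ contain the members of $\mathcal G^\uparrow$ that are constant on $(-\infty,p_-]$ and on $[p_+,\infty)$. Using this class amounts to replacing $y_t$ by $z_t=\min\{\max\{y_t,p_-\},p_+\}$. The non-parametric likelihood ratio is $\Lambda_n=\max_\tau\Lambda_{n,\tau}$, where

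$$\Lambda_{n,\tau}=\sup_{P_0,P_1}\Big[\sum_{t\le\tau}\log P_0\{z_t\}+\sum_{t>\tau}\log P_1\{z_t\}\Big]-\sup_{P_0}\sum_{t\le n}\log P_0\{z_t\}.$$

The distributions are supported on the observed values, and $P_1=e^gP_0$ with $g$ non-decreasing. By (F1), the maximum over $\tau$ is attained in $\mathcal I_n(\mathcal G^{\rm clip})$.

For fixed $\tau$ the supremum is given by isotonic regression (Dykstra et al., 1995). Define the *diagram* of $\tau$ as the path through the points

$$\big(\#\{t\le n:z_t\le z\},\ \#\{\tau<t\le n:z_t\le z\}\big),\qquad z\in\mathbb R.$$

If the edges of its greatest convex minorant have widths $d_i$ and heights $v_i$, then

$$\Lambda_{n,\tau}=\sum_i\psi(d_i,v_i)-\psi(n,n-\tau),\qquad \psi(d,v)=v\log\frac vd+(d-v)\log\frac{d-v}d.\tag{3}$$

This single statistic dominates the upward Bernoulli log-likelihood ratio, with both rates unknown, at every threshold in $[p_-,p_+)$.

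### 4.2 The Number of Candidates

**Theorem 6.** *Let the data be i.i.d. with law $P$.*

1. *If $P$ is continuous, then $E\#\mathcal I_n(\mathcal G^\uparrow)\asymp n/\sqrt{\log n}$, with absolute constants.*
2. *If $P$ gives mass at least $\varepsilon>0$ to each of $(-\infty,p_-]$ and $[p_+,\infty)$, then $\log E\#\mathcal I_n(\mathcal G^{\rm clip})\le C_\varepsilon\sqrt{\log n}$ for $n\ge2$. If $P$ is also continuous with positive mass on $(p_-,p_+)$, then $\log E\#\mathcal I_n(\mathcal G^{\rm clip})\asymp\sqrt{\log n}$.*

**Proof.** Part 1 is proved in Appendix A.3. For part 2, let $\mathcal H$ contain the members of $\mathcal G^{\rm clip}$ with $h(p_-)=0$ and $h(p_+)=1$. They generate $\mathcal G^{\rm clip}$ and have variance at least $\varepsilon/2$. Their entropy is at most $C/\delta$ under every $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

For the lower bound, split $(p_-,p_+)$ into $m$ cells of equal mass. Set $h=(i-\omega_i)/m$ on cell $i$, where $\omega\in\{0,1\}^m$. The Varshamov–Gilbert bound gives $e^{m/C}$ such functions at mutual distance at least $1/(Cm)$. Apply Theorem 4 with $\alpha=1$. □

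### 4.3 An Exact Online Algorithm

We divide the past into dyadic blocks of distinct lengths and store the candidates of each block. Pishchagina et al. (2023) use a similar dyadic scheme. By (F2), the stored locations include $\mathcal I_n(\mathcal G^{\rm clip})$.

**Algorithm 1 (one iteration).**

1. Clip $y_n$ and update the diagram of every stored location.
2. Append the block $(n-1,n]$, with candidates $n-1$ and $n$. Start the diagram of $\tau=n$.
3. While the last two blocks have equal length, merge them. Keep only those of their locations that are candidates for the merged block.
4. Return the largest value of (3) among the stored locations.

**Theorem 7.** *Algorithm 1 returns $\Lambda_n$ exactly on every data stream. Suppose that the observations are independent and that their distribution changes at most once, at a non-random time. Suppose also that both distributions give mass at least $\varepsilon>0$ to each of $(-\infty,p_-]$ and $[p_+,\infty)$. Then the first $n\ge2$ iterations can be performed in expected total time*

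$$n\exp\{C_\varepsilon\sqrt{\log n}\}=n^{1+o(1)},$$

*counting comparisons, arithmetic operations and logarithms at unit cost.*

The proof, in Appendix A.4, requires higher moments of the number of candidates.

## 5 Remarks and Conclusions

Functional pruning does not require a finite-dimensional model. For the classes of Theorem 4 its cost is set by entropy, and for Gaussian sequences it either keeps $n^{o(1)}$ locations on average or keeps them all. For monotone likelihood ratios, the two extreme points of a quantile grid suffice for a subpolynomial count.

The lower bounds concern the locations needed to represent $Q_n$. They do not exclude faster algorithms of another kind for its maximum. Algorithm 1 stores all the data and uses linear programming, so Theorem 7 is an asymptotic guarantee and makes no claim about practical speed. We have not studied average run length, detection delay or dependent data.

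## Appendix: Proofs

### A.1 Upper Bound in Theorem 3

Assume that $N(\delta)$ and $w=w_n(\delta)$ are finite. Fix a centre $f_0$ of a minimal cover. Let $\mathcal B$ be the convex hull of $\{f-f_0:\|f-f_0\|\le\delta\}$, and let

$$\mathcal G_0=\{\beta(f_0+b)+c:\ b\in\mathcal B,\ \beta\ge0,\ c\in\mathbb R\}.$$

There are $N(\delta)$ such convex classes and they cover $\mathcal G$. It suffices to bound the count for one of them.

**Reduction to shattering.** Say that $\mathcal G_0$ *shatters* $k$ blocks of observations if their block sums take all $2^k$ strict sign patterns. A family of sign vectors shatters at least as many sets of coordinates as it has members (Pajor, 1985). By Lemma 2, $E\#\mathcal I_n(\mathcal G_0)$ is therefore at most the expected number of shattered sets of cycles.

Let $\ell_0=\lceil L^4\rceil$. Let $s_k$ be the supremum of the probability of shattering $k$ independent blocks, over all choices of lengths exceeding $\ell_0$. Subsets of shattered sets are shattered. Separating short and long cycles in (2) thus gives

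$$E\#\mathcal I_n(\mathcal G_0)\le e^{H_{\ell_0}}\sum_{k\ge0}\frac{H_n^k}{k!}s_k.\tag{4}$$

We will prove that

$$s_k\le6\sqrt k\,\{C(\delta+w/\sqrt k)\}^{k-1},\qquad 2\le k\le L^2.\tag{5}$$

**Shattering forces equal means.** Let the blocks have lengths $\ell_1\le\dots\le\ell_k$. Put

$$X_j(f)=\ell_j^{-1/2}\sum_{t\in\text{block }j}f(y_t),\qquad \theta_j=\sqrt{\ell_j/\ell_k}.$$

If the blocks are shattered, the convex cone $X(\mathcal G_0)$ meets every open orthant. It then lies in no closed half-space, so it equals $\mathbb R^k$. Choose $v\notin\mathbb R\theta$ and represent both $v$ and $-v$ by members of $\mathcal G_0$. Both members have $\beta>0$, because constants map into $\mathbb R\theta$. Adding them and rescaling gives $b\in\mathcal B$ with $X(f_0+b)\in\mathbb R\theta$.

Split each block into two nearly equal parts, so that $X=X'+X''$ with independent summands. Put $Z'=\sup_{\mathcal B}|X'(b)|$ and define $Z''$ likewise. Shattering implies

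$$\operatorname{dist}\big(X'(f_0)+X''(f_0),\ \mathbb R\theta\big)\le2\max(Z',Z'').\tag{6}$$

**A small-ball bound.** By the Berry–Esseen theorem, $X_j''(f_0)$ falls in any interval of length $\rho\ge\delta$ with probability at most $C\rho$. Hence $E\exp\{-(X_j''(f_0)-z)^2/\rho^2\}\le C\rho$ for every $z$. By independence and Markov's inequality, the first $k-1$ coordinates fall in any ball of radius $\rho\sqrt{k-1}$ with probability at most $(C\rho)^{k-1}$.

Now fix $x\in\mathbb R^k$ and put $V=x+X''(f_0)$. If $|V-s\theta|\le r$, then $|s-V_k|\le r$. Since $|\theta|\le\sqrt k$, some integer $|i|\le\sqrt k$ satisfies

$$|V-(V_k+ir/\sqrt k)\theta|\le2r.$$

Condition on $V_k$ and sum over $i$ to obtain

$$\Pr\{\operatorname{dist}(V,\mathbb R\theta)\le r\}\le3\sqrt k\,\{C(\delta+r/\sqrt k)\}^{k-1}.$$

Apply this conditionally on $X'$ with $r=2Z'$, and then with the two halves exchanged. Write $\|\cdot\|_k$ for the $k$th moment norm. The probability of (6) is at most

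$$6\sqrt k\,\Big\{C\Big(\delta+\frac{\max(\|Z'\|_k,\|Z''\|_k)}{\sqrt k}\Big)\Big\}^{k-1}.\tag{7}$$

**Moments of the suprema.** For a unit vector $u$, put $Z_u=\sup_{\mathcal B}\langle u,X'(b)\rangle\ge0$. Its weights $u_j/\sqrt{\ell_j}$ are admissible in the definition of $w_n$, so $EZ_u\le w$.

We use Talagrand's inequality for independent summands (Klein and Rio, 2005). If $Z\ge0$ is a supremum of centred sums with variance at most $\delta^2$ and terms bounded by $M$, it gives

$$\|Z\|_k\le C(EZ+\delta\sqrt k+Mk).$$

Here $M=2BL^{-2}$, and $Mk\le2B\delta\sqrt k$ for $k\le L^2$. For Gaussian sequences, Gaussian concentration gives the same inequality without the last term.

Take a $1/2$-net of the unit sphere with at most $5^k$ points. Then $Z'\le2\max_uZ_u$ over the net, so

$$\|Z'\|_k\le10\max_u\|Z_u\|_k\le C(w+\delta\sqrt k).$$

The same holds for $Z''$. Together with (7), this proves (5).

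**Summation.** In the sum in (4), the terms with $k\le1$ or $k>L^2$ total at most $CL$. For the others put $d=k-1$ and use $k^d\ge d!$. They total at most

$$CL\sum_{d\ge1}\Big[\frac{(C\delta L)^d}{d!}+\frac{(CwL)^d}{(d!)^{3/2}}\Big].$$

Finally,

$$\sum_d\frac{x^d}{(d!)^{3/2}}\le\Big(\sum_d\frac{x^{2d/3}}{d!}\Big)^{3/2}=\exp\big(\tfrac32x^{2/3}\big),$$

and $e^{H_{\ell_0}}\le CL^4$. □

### A.2 Lower Bound in Theorem 3

We show that two separated scores rarely share a maximiser. This needs an estimate for walks in a wedge, of the kind studied by Denisov and Wachtel (2015), that is uniform in the angle.

Suppose $\|f-f'\|>\delta$ and $\|f+f'\|>\delta/2$. Consider the planar walk with steps

$$\xi_t=\Big(\frac{(f+f')(y_t)}{\|f+f'\|},\ \frac{(f-f')(y_t)}{\|f-f'\|}\Big).$$

These have mean zero and identity covariance. For bounded scores, $|\xi_t|\le M:=CL$. In the Gaussian setting we condition each step on $|\xi_t|\le L$ and rescale. This gives the same properties and changes probabilities by at most $ne^{-L^2/2}$.

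If the partial sums of both $f$ and $f'$ are non-negative, the walk stays in the wedge $\mathcal W=\{|\vartheta|\le\pi/2-\delta/2\}$, written in polar coordinates $(r,\vartheta)$. Put $\nu=1+\delta/20$. We claim that, for large $n$,

$$\Pr(\text{the walk stays in }\mathcal W\text{ for }t\text{ steps})\le L^7(t+1)^{-\nu/2},\qquad 0\le t\le n.\tag{8}$$

Translate the walk by $(L^4,0)$. Until the original walk exits, the translated position $x$ lies in $\mathcal W$ and has $|x|\ge L^4$. The disc of radius $M$ about $x$ then lies in $\{|\vartheta|\le\pi/2-\delta/4\}$. On this larger wedge, the function

$$u=r^\nu\cos\{(1+\delta/10)\vartheta\}$$

satisfies $u\ge\delta r^\nu/20$ and $\Delta u\le-\delta^2r^{\nu-2}/200$. Its third derivatives are bounded by $Cr^{\nu-3}$. Taylor's theorem gives

$$Eu(x+\xi)-u(x)\le-\delta^2|x|^{\nu-2}/400+CM|x|^{\nu-3}\le0.$$

So $u$, stopped at the exit, is a non-negative supermartingale. The probability of reaching radius $R$ before the exit is at most $20\delta^{-1}(L^4/R)^\nu$.

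Take $R=\sqrt t/L$. We may assume $R>L^4$, since otherwise (8) is trivial. The squared norm of the walk minus twice the time is a martingale. Hence the expected time to leave the disc of radius $R$, from any point in it, is at most $2R^2$. Each run of $\lceil4R^2\rceil$ steps therefore leaves the disc with probability at least $1/2$. The walk remains in it for $t$ steps with probability at most $2^{-\lfloor L^2/5\rfloor}$. Adding the two probabilities proves (8).

A common maximiser $\tau$ for $f$ and $f'$ forces both the forward walk and the negated backward walk from $\tau$ to stay in $\mathcal W$. These walks are independent. So the probability of a common maximiser is at most

$$L^{14}\sum_{\tau=0}^n\{(\tau+1)(n-\tau+1)\}^{-\nu/2}\le L^{15}n^{-\delta/20}=:\eta.$$

For any finite $m\le N(\delta)$, choose $m$ scores more than $\delta$ apart. For each $f$ among them, at most one $f'$ has $\|f+f'\|\le\delta/2$. The number $Y$ of ordered pairs with the same smallest maximiser thus satisfies $EY\le2m+m^2\eta$. By (F1) and the Cauchy–Schwarz inequality, $\#\mathcal I_n\ge m^2/Y$. Jensen's inequality gives

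$$E\#\mathcal I_n\ge\frac{m^2}{2m+m^2\eta}\ge\tfrac14\min(m,1/\eta).\qquad\square$$

### A.3 Proof of Theorem 6, Part 1

**Removing the order constraint.** The vectors $(g(y_t))_{t\le n}$, $g\in\mathcal G^\uparrow$, form the cone $K_\sigma=\{x:x_{\sigma(1)}\le\dots\le x_{\sigma(n)}\}$, where $\sigma$ is uniform. For a permutation $\rho$, let $V_\rho$ be the space of vectors that are constant on its cycles.

Fix $\tau$ and write (1) as $Mx>0$ for a matrix $M$. By separation, a convex cone $K$ misses this set exactly when some convex combination $z$ of the rows of $M$ satisfies $\langle z,x\rangle\le0$ on $K$. Let $D$ be the polytope of convex combinations with $\sum z_t=0$. Then:

* $K_\sigma$ misses the set exactly when some $z\in D$ has all partial sums non-negative in the order $\sigma$.
* $V_\rho$ misses the set exactly when some $z\in D$ has all cycle sums zero, or equivalently all cycle sums non-negative.

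Apply $\chi$ to the non-negative form of Lemma 1, restricted to $D$. It follows that equally many $K_\sigma$ and $V_\rho$ miss the set. In computing $E\#\mathcal I_n$, we may therefore replace $K_\sigma$ by $V_\rho$ with $\rho$ uniform.

Let $\Gamma_i=E_1+\dots+E_i$, where the $E_i$ are independent unit exponentials. Primed symbols will denote independent copies. Put $\mu_i=e^{-\Gamma_{i-1}}-e^{-\Gamma_i}$. Given $\mu$, draw labels $x_1,x_2,\dots$ independently from $\mu$. The partition of the first $n$ indices by equal labels has the law of the cycle partition of $\rho$. Unconditionally, the events that $x_i$ is a new label are independent, with probabilities $1/i$ (Pitman, 2006, Chapter 3). We must thus count candidates for the class of *all* functions of these exchangeable labels.

**Counting regions.** Apply Lemma 2 with a new permutation $\pi$. Let $v_\gamma\ne0$ be the vector of label counts in the cycle $\gamma$. The sign patterns correspond to the regions cut out by the hyperplanes $v_\gamma^\perp$.

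Order the cycles by increasing length, breaking ties by smallest element. Call a set $J$ of cycles *good* if there is no cycle $\gamma$, in $J$ or outside it, for which $v_\gamma$ lies in the span of the vectors of the members of $J$ preceding $\gamma$. By Zaslavsky's theorem and the broken circuit theorem (Stanley, 2007, Lectures 2 and 4), the number of regions equals the number of good sets.

To use (2), fix $m\le n$ and put $\ell_j=\min\{\ell:H_\ell\ge\Gamma_j'\}$ for the $k$ indices with $\Gamma_j'\le H_m$. These lengths form a Poisson process on $\{1,\dots,m\}$ with intensity $1/\ell$. They satisfy $\Gamma_j'-1\le\log\ell_j\le\Gamma_j'$. The part of (2) with all lengths at most $m$ equals

$$e^{H_m}E\big[\phi(\ell_1,\dots,\ell_k)\,1\{\textstyle\sum\ell_j\le n\}\big].\tag{9}$$

For $n/3\le m\le n$, Chebyshev's inequality gives $L/2\le k\le2L$ except with probability $C/L$.

Let $U_j$ be a random walk whose steps are differences of independent unit exponentials. For each fixed $a>0$,

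$$\Pr(U_j\ge-\log j\ \ \forall j\le h)\le\frac C{\sqrt h},\qquad \Pr(U_j\ge a+j^{1/3}\ \ \forall j\le h)\ge\frac1{C_a\sqrt h}.\tag{10}$$

Both bounds follow from Pemantle and Peres (1995, Theorem 3.2). That theorem covers centred finite-variance walks and boundaries $\pm f(j)$, where $f$ is increasing and $\sum f(j)j^{-3/2}<\infty$. Its lower bound omits finitely many initial constraints. Harris's inequality restores them, since our steps are unbounded above.

**Upper bound.** The vectors of a good set are linearly independent. Its first $j$ cycles thus contain at least $j$ distinct labels among at most $j\ell_j$ observations.

List these observations cycle by cycle. For $i\ge2$, we can realise the event that the $i$th label is new as the event that $(\log(i-1),\log i]$ contains a point of $\Gamma''$. Goodness then requires

$$\Gamma''_{j-1}\le\log(j\ell_j)\le\Gamma_j'+\log j\qquad(j\le k).$$

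The sequence $\Gamma_j'-\Gamma''_{j-1}$ has the law of $U_j$ conditioned on $U_1>0$. By (10), the displayed event has probability at most $C/\sqrt L$. Taking $m=n$ in (9) gives $E\#\mathcal I_n\le Cn/\sqrt L$.

**Lower bound.** Put $\mu_j^*=\min_{i\le j}\mu_i$. Condition on $\mu$ and $\pi$, and consider a cycle $\gamma$ preceded by exactly $j\ge1$ members of $J$. Given their count vectors, choose a non-zero vector $u$ that is supported on $\{1,\dots,j+1\}$ and orthogonal to all of them.

Then $\langle u,v_\gamma\rangle$ is a sum of $|\gamma|$ i.i.d. variables. Since $u_{j+2}=0$, none of their values has probability above $1-\mu^*_{j+2}$. The Kolmogorov–Rogozin inequality gives

$$\Pr(\langle u,v_\gamma\rangle=0)\le C_0(|\gamma|\mu^*_{j+2})^{-1/2},$$

with $C_0$ absolute.

Such a cycle has $|\gamma|\ge\ell_j$, and at most one such cycle belongs to $J$. Given that the members of $J$ are cycles of $\pi$, the rest of $\pi$ is uniform. It has on average at most $1/\ell$ cycles of length $\ell$. As $\sum_{\ell\ge\ell_j}\ell^{-3/2}\le3\ell_j^{-1/2}$, the set $J$ is good with conditional probability at least $1/2$ on the event

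$$\mathcal D=\Big\{4C_0\sum_{j\le k}(\ell_j\mu^*_{j+2})^{-1/2}\le\tfrac12\Big\}.$$

Take $m=\lfloor n/2\rfloor$ in (9). Since $E\sum\ell_j=m$, the event $\{\sum\ell_j\le n\}$ has probability at least $1/2$. Given $\mu$, both this event and $\mathcal D$ are decreasing in the Poisson process. Harris's inequality yields

$$E\#\mathcal I_n\ge\tfrac14e^{H_m}\Pr(\mathcal D).$$

Realise $U_j=\sum_{i\le j}(E_i'-E_{i+2})$. The minimum of two independent unit exponentials is independent of their difference. Hence the event

$$\{E_1,E_2\in[1,2],\ \ \min(E_i',E_{i+2})\ge i^{-2}\ \text{for all }i\}$$

is independent of $U$. It has positive probability because $\sum i^{-2}<\infty$. On this event, $\mu_i\ge E_ie^{-\Gamma_i}$ gives

$$\ell_j\mu^*_{j+2}\ge j^{-2}e^{U_j-5}.$$

For a large absolute constant $a$, the event $\mathcal D$ therefore holds if also $k\le2L$ and $U_j\ge a+j^{1/3}$ for all $j\le2L$. By (10), $\Pr(\mathcal D)\ge1/(C\sqrt L)-C/L$. This completes the proof. □

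### A.4 Proof of Theorem 7

**Lemma 8.** *For i.i.d. data under the tail condition of Theorem 6, part 2, and for every integer $r\ge1$,*

$$E\{\#\mathcal I_n(\mathcal G^{\rm clip})\}^r\le\exp(C_{\varepsilon,r}\sqrt L),\qquad n\ge2.$$

**Proof.** We may assume that $n$ is large. Put $G=\max_{m\le n}E\#\mathcal I_m\le\exp(C_\varepsilon\sqrt L)$.

A location with at least $R\le n$ observations on each side is a candidate with probability at most $G/(R+1)$. Indeed, by (F2) it must be a candidate in each of the $R+1$ windows of length $R$ containing it, and those probabilities sum to $E\#\mathcal I_R$.

Let $\mathcal H$ be as in the proof of Theorem 6. Each $h\in\mathcal H$ is a mixture of indicators of upper half-lines with probabilities in $[\varepsilon,1-\varepsilon]$. Let $\Omega$ be the event that

$$\Big|\sum_{t\in I}(h(y_t)-Ph)\Big|\le L\sqrt{|I|}$$

for all intervals $I$ and all $h\in\mathcal H$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(\Omega^c)\le2n^2e^{-2L^2}$.

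*One annulus.* For $1\le s<S\le\min(\tau,n-\tau)$, let $F(\tau,s,S)$ be the event that some $g=h-Ph-c$, with $h\in\mathcal H$ and $|c|\le L/\sqrt S$, satisfies

$$\sum_{t=\tau+s+1}^{\tau+u}g(y_t)\ge-2L\sqrt s,\qquad \sum_{t=\tau-u+1}^{\tau-s}g(y_t)\le2L\sqrt s\qquad(s<u\le S).$$

This event depends only on the observations in $(\tau-S,\tau-s]\cup(\tau+s,\tau+S]$. On $\Omega$, it holds whenever $\tau$ is a candidate. To see this, rescale the function in (1) to the form $h-Ph-c$. The two sums of length $S$ in (1) give $|c|\le L/\sqrt S$. The two sums of length $s$ are then at most $2L\sqrt s$ in absolute value.

We claim that

$$\Pr\{F(\tau,s,S)\}\le C_\varepsilon L^4G\,s/S.\tag{11}$$

Let $m=\lceil L^2s\rceil$. The claim is trivial if $S<L^2m$. Otherwise $|c|m\le\sqrt m$.

Replace the central $2s$ observations by $2m$ fresh ones. Consider the event that, for every $h$, the sum of $h-Ph$ is at least $4\sqrt m$ over the right $m$ observations and at most $-4\sqrt m$ over the left $m$. A Brownian bridge exceeds $4$ throughout $[\varepsilon,1-\varepsilon]$ with positive probability. By the quantile transform and Donsker's theorem, our event has probability at least $1/C_\varepsilon$.

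If this event and $F$ both occur, the centre is strictly better for $g$ than every location outside the inserted window. By (F1), one of the $2m+1$ locations in that window is a candidate for the new sequence. Each has at least $S-s\ge S/2$ observations on either side. Independence gives $\Pr(F)/C_\varepsilon\le2(2m+1)G/S$, which proves (11).

*Several locations.* Take distinct $\tau_1,\dots,\tau_r\in\{1,\dots,n-1\}$. Let $d_i$ be the distance from $\tau_i$ to $\{0,n,\tau_1,\dots,\tau_{i-1}\}$. Around $\tau_i$, take the shells between radii $2^j$ and $2^{j+1}$, for $j\ge0$ with $2^{j+1}\le d_i/2$. Omit shell $j$ if $2^{j-1}\le|\tau_l-\tau_i|\le2^{j+2}$ for some $l>i$.

For $l>i$, the shells of $\tau_l$ lie within $|\tau_l-\tau_i|/2$ of $\tau_l$. All retained shells are therefore disjoint. At most $4r$ shells are omitted around $\tau_i$. The rest form at most $r$ annuli, whose ratios $S/s$ have product at least $2^{-4r-2}d_i$. By independence and (11),

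$$\Pr(\Omega,\ \tau_1,\dots,\tau_r\in\mathcal I_n)\le\prod_{i=1}^r\frac{C_{\varepsilon,r}(L^4G)^r}{d_i}.$$

Sum over $\tau_r,\dots,\tau_1$ in turn, using $\sum_{\tau_i}1/d_i\le2(r+1)H_n$. The event $\Omega^c$ contributes at most $n^r\Pr(\Omega^c)\le1$. This bounds every factorial moment of the number of interior candidates, and the lemma follows. □

**Exactness.** By (F2), the candidates of a merged block are among those of its two halves, and the stored locations include $\mathcal I_n$. By (F1), their maximum is $\Lambda_n$.

**Cost of merging.** Let a merged block have length $m$, and let $\mathcal J$ be the union of the lists of its halves. By (F1), a location $\tau\in\mathcal J$ is a candidate exactly when some $g$ makes it strictly better than all other members of $\mathcal J$.

On this block, $\mathcal G^{\rm clip}$ is the cone generated by $\pm1$ and at most $m$ threshold indicators. By separation, $\tau$ fails exactly when some probability vector $u$ on $\mathcal J\setminus\{\tau\}$ satisfies

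$$\sum_{\tau'}u_{\tau'}\{q^{(n,\tau)}(g)-q^{(n,\tau')}(g)\}\le0\quad\text{for every generator }g.$$

This system has fewer than $\#\mathcal J$ unknowns and $O(m)$ constraints. Its coefficients are integers of size at most $m$, found by sorting and counting. The ellipsoid method decides feasibility with a number of operations and separation calls that is polynomial in the dimension and in the bit length of one constraint (Grötschel et al., 1988, Chapter 6). Each call scans the constraints.

A merge therefore costs $m(L\,\#\mathcal J)^{O(1)}$. By Lemma 8, together with (F2) at the change, its expected cost is at most $m\exp(C_\varepsilon\sqrt L)$. The lengths of all merged blocks sum to $O(nL)$.

**Cost of evaluation.** Store the diagram of $\tau$ as a sequence of steps, combining each run of purely pre-change values into one horizontal step. At time $\tau$ there is a single step. A new observation inserts or changes $O(1)$ steps. Their sizes are found from two order-statistic trees, one for all observations and one for those after $\tau$.

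We maintain the minorant by the method of Overmars and van Leeuwen (1981), as adapted to such diagrams by Tatti (2021). The steps are the leaves of a balanced tree. Each node holds the minorant of its subpath as a persistent balanced list of edges, with subtree sums of $d$, $v$ and $\psi(d,v)$. A parent's minorant consists of a prefix from its left child, one bridge, and a suffix from its right child. The bridge is found by binary search. Thus (3) is updated in time $L^{O(1)}$.

At any time there are $O(L)$ blocks. By Theorem 6 and (F2), they hold at most $\exp(C_\varepsilon\sqrt L)$ locations on average. Summing over the $n$ iterations proves the theorem. □
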